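\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\prd}{\mathcal{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ins}[1]{\textsc{#1}}
\newcommand{\clr}[1]{\mathsf{#1}}

\title{Faster Exact and Approximate Algorithms\\ for Weighted Limit Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a weighted limit game on a finite graph $(V,E)$ with nonnegative integer weights at most $W$, specified by a deterministic automaton with states $Q$ and accepting states $F$. Murano, Rubin, and Zimmermann compute an optimal strategy in unit-cost time $\bigo(|V|^3|E||Q|^2|F|^2)$. We reduce all four exponents to one, at the price of a logarithmic factor, and prove that none of them can be reduced further unless circuit satisfiability can be decided exponentially faster than by exhaustive search. Our strategies have at most $|V||Q|$ memory states, which is asymptotically tight. We also compute $(1+\eps)$-optimal strategies in time $\bigo(\eps^{-1}N^2(\log^2 N+\log W))$, where $N=|V||Q|$, with a bound on the memory that is independent of the graph.
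\end{abstract}

\section{Introduction}

In reactive synthesis, a controller is obtained as a winning strategy in a game against the environment~\cite{BL69}. Many specifications ask that some task be completed again and again. A strategy can meet such a specification while letting a long time pass, or spending many resources, between two completions. One therefore looks for a strategy that makes the most expensive of these gaps as cheap as possible.

Murano, Rubin, and Zimmermann~\cite{MRZ20} formalized this problem as a \emph{weighted limit game}. The game is played on a finite graph $(V,E)$ with colored vertices and nonnegative integer edge weights. A deterministic finite automaton with states $Q$ and accepting states $F$ reads the colors, and each accepted prefix counts as a completion. Their main theorem says that an optimal finite-state strategy exists and can be computed in time $\bigo(|V|^3|E||Q|^2|F|^2)$. Their strategies have up to $|V||Q||F|$ memory states. They conjectured that the factor $|F|$ is unnecessary, and asked whether less memory suffices when the initial vertex is fixed.

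We improve both the time and the memory in this theorem. Let $N=|V||Q|$ and let $W\ge1$ bound the weights. As in~\cite{MRZ20}, arithmetic operations have unit cost. Our results are the following.
\begin{enumerate}
\item An optimal strategy can be computed in time $\bigo(|V||Q||F|(|E|+|V|\log N))$. It has at most $|V||Q|$ memory states, and $|Q|$ states suffice for a fixed initial vertex. This settles both questions about memory.

\item For $0<\eps\le 1/2$, a strategy that is within a factor $1+\eps$ of the optimum from every vertex can be computed in time $\bigo(\eps^{-1}N^2(\log^2N+\log W))$. It has $\bigo(|Q|\,\eps^{-1}\log\eps^{-1})$ memory states, which is tight up to the logarithm. For fixed $\eps$, the running time is within logarithmic factors of the $\bigo(N^2)$ bound of Chatterjee and Henzinger~\cite{CH14} for merely determining the winner.

\item No algorithm computes optimal strategies in time $\bigo(|V|^{a_1}|E|^{a_2}|Q|^{a_3}|F|^{a_4})$ with nonnegative exponents of sum less than $4$, unless satisfiability of circuits with $\nu$ inputs can be decided in time $\zeta^\nu$ times a polynomial, for some $\zeta<2$. The hard instances are sparse and have weights in $\{0,1\}$.
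\end{enumerate}
For a fixed automaton and a dense graph, the running time thus drops from $\bigo(|V|^5)$ to $\bigo(|V|^3)$. If the weights are polynomially bounded and a fixed relative error is tolerated, it becomes nearly linear in the size of the input.

The exact algorithm is short. It combines a known variant of Dijkstra's algorithm~\cite{K+08} with a greedy version of a known elimination scheme~\cite{B+20}. Most of the work goes into the other two results. The approximation algorithm rests on a weighted version of the sparsification used in~\cite{CH14}, in which the error does not accumulate along a play. Section~\ref{sec-related} compares our results with this earlier work.

\section{Definitions}

We use the model of~\cite{MRZ20}. The set of nonnegative integers is $\nats$, and $\infty+x=\infty$ for every real $x$. Functions are compared pointwise.

\paragraph*{Finite Automata}
A DFA $\aut=(Q,C,q_I,\delta,F)$ has states $Q$, an alphabet $C$ of colors, an initial state $q_I$, a transition table $\delta\colon Q\times C\to Q$, and accepting states $F$. Its language is $L(\aut)$. We assume $q_I\notin F$ and, to exclude a trivial case, $F\neq\emptyset$.

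\paragraph*{Infinite Games}
An arena $\arena=(V,V_0,V_1,E,w,c)$ is a finite directed graph $(V,E)$ without dead ends or parallel edges, together with a partition $V=V_0\uplus V_1$, weights $w\colon E\to\nats$, and colors $c\colon V\to C$. We leave out the colors when they are irrelevant. A play is an infinite path, and the weight of a finite path is the sum of its edge weights. A strategy for Player~$i$ assigns to each finite path ending in $V_i$ a successor of its last vertex. It is positional if this choice depends on the last vertex only. A path is consistent with the strategy if all its moves from $V_i$ are the prescribed ones.

\paragraph*{Finite-state Strategies}
A finite-state strategy for Player~$0$ is given by a finite set $M$ of memory states and three tables: an initialization $V\to M$, an update $M\times V\to M$ that is applied whenever a move enters a vertex, and a next-move function $V_0\times M\to V$. Its size is $|M|$. To compute a strategy means to output these tables.

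\section{Weighted Limit Games}

Fix an arena $\arena$ and a DFA $\aut$ over its colors. In the weighted limit game they define, a play $\rho=v_0v_1\cdots$ has the value
\[
\val(\rho)=\sup_{j\in\nats}\ \min\{w(v_j\cdots v_{j'})\mid j'>j \text{ and } c(v_0)\cdots c(v_{j'})\in L(\aut)\},
\]
with $\min\emptyset=\infty$. For a strategy $\sigma$ of Player~$0$, let $\val(\sigma,v)$ be the supremum of the values of the plays from $v$ that are consistent with $\sigma$. Put $\val(v)=\min_\sigma\val(\sigma,v)$; the minimum exists because $\nats\cup\{\infty\}$ is well-ordered. We call $\sigma$ \emph{$(1+\eps)$-optimal} if $\val(\sigma,v)\le(1+\eps)\val(v)$ for all $v\in V$, and \emph{optimal} if this holds with $\eps=0$.

\begin{theorem}\label{thm-main}
Let $N=|V||Q|$ and let $W\ge1$ bound the weights of $\arena$. There are deterministic algorithms with the following guarantees in the unit-cost model.
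\begin{enumerate}
\item\label{thm-exact} All values $\val(v)$, and an optimal strategy of size at most $|V||Q|$, can be computed in time
\[\bigo\bigl(|V|\cdot|Q|\cdot|F|\cdot(|E|+|V|\log N)\bigr).\]
Within the same time one can compute, for a given vertex $v$, a strategy $\sigma$ of size $|Q|$ with $\val(\sigma,v)=\val(v)$.
\item\label{thm-approx} Given $0<\eps\le1/2$, a $(1+\eps)$-optimal strategy of size $\bigo(|Q|\,\eps^{-1}\log\eps^{-1})$ can be computed in time
\[\bigo\bigl(\eps^{-1}\cdot N^2\cdot(\log^2N+\log W)\bigr).\]
\end{enumerate}
\end{theorem}

Both algorithms work on a product arena $\prd$, which we build in two steps. First take the vertex set $V\times Q$, where $(v,q)$ has the same owner as $v$. For each $(v,v')\in E$ and $q\in Q$, add an edge of weight $w(v,v')$ from $(v,q)$ to $(v',\delta(q,c(v')))$. Let $B=V\times F$. Then split each $u\in B$: a new vertex $u^+\notin B$ takes over the owner and the outgoing edges of $u$, while $u$ is given to Player~$0$ and gets a single outgoing edge, of weight $0$, to $u^+$. For every vertex $u\notin B$ we write $u^+=u$.

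Let $U=U_0\uplus U_1$ be the vertex set of $\prd$, let $n=|U|$, let $m$ be the number of its edges, and let $k=|B|$. Then
\[
n\le2|V||Q|,\qquad m\le2|E||Q|,\qquad k=|V||F|,
\]
and $\prd$ can be built in time $\bigo(m)$. A play $u_0u_1\cdots$ of $\prd$ has the value $\sup_j\min\{w(u_j\cdots u_{j'})\mid j'>j,\ u_{j'}\in B\}$. Values of strategies and vertices of $\prd$ are derived from this as before. For $v\in V$, put $\hat v=(v,\delta(q_I,c(v)))$. The plays from $v$ in $\arena$ correspond bijectively to the plays from $\hat v$ in $\prd$, with the same choices for the players and the same values. This gives the following.

\begin{remark}\label{rem-product}
We have $\val(v)=\val(\hat v)$. Furthermore, suppose that a positional strategy $\tau_v$ in $\prd$ is selected for each $v\in V$ from a list of $z$ such strategies. Then there is a strategy $\sigma$ of size $z|Q|$ in $\arena$ with $\val(\sigma,v)=\val(\tau_v,\hat v)$ for all $v$. Its memory holds the state of $\aut$ and the index of the strategy selected for the initial vertex. Its tables can be written in time $\bigo(zn)$.
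\end{remark}

Subsection~\ref{sub-reach} collects what we need about reachability games. Subsections~\ref{sub-exact} and~\ref{sub-approx} then prove the two parts of Theorem~\ref{thm-main}.

\subsection{Weighted Reachability Games}\label{sub-reach}

In this subsection, $U=U_0\uplus U_1$ may be the vertex set of any arena with $n$ vertices, $m$ edges, and weights at most $W$, and $B\subseteq U$ may be any target set. Let $X\subseteq U$ be a set of allowed vertices. The \emph{$X$-cost} of a play is the weight of its shortest prefix that ends in $B$, provided that this prefix exists and lies entirely in $X$. Otherwise the $X$-cost is $\infty$. Let $d_X(u)$ be the least bound on the $X$-cost that Player~$0$ can guarantee from $u$. Thus $d_X$ is $0$ on $X\cap B$ and $\infty$ outside $X$, and shrinking $X$ can only increase $d_X$.

For $x\colon U\to\mathbb{R}\cup\{\infty\}$ define
\[
(\Phi x)(u)=\begin{cases}
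\min_{u'}\,\bigl(w(u,u')+x(u')\bigr)&\text{if }u\in U_0,\\
\max_{u'}\,\bigl(w(u,u')+x(u')\bigr)&\text{if }u\in U_1,
\end{cases}
\]
where $u'$ ranges over the successors of $u$. We call $x$ a \emph{subsolution} if $x\le0$ on $X\cap B$ and $x\le\Phi x$ on $X\setminus B$.

The next lemma is known in substance~\cite{Knuth77,K+08}. We include a proof for the form we use, which permits cycles of weight zero.

\begin{lemma}\label{lem-reach}\hfill
\begin{enumerate}
\item\label{reach-sub} Every subsolution $x$ satisfies $x\le d_X$.
\item\label{reach-eq} We have $d_X=\Phi d_X$ on $X\setminus B$, and all finite values of $d_X$ are at most $nW$.
\item\label{reach-alg} In time $\bigo(m+n\log n)$ one can compute $d_X$ and a positional strategy $\sigma_X$ for Player~$0$ that guarantees $X$-cost at most $d_X(u)$ from every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a subsolution $x$, let Player~$1$ always pick a successor attaining the maximum in $\Phi x$. Then every move $(u,u')$ with $u\in X\setminus B$ satisfies $x(u)\le w(u,u')+x(u')$. Summing shows that every resulting play from $u$ has $X$-cost at least $x(u)$. This proves Item~\ref{reach-sub}.

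For the other items, we settle vertices of $X$ one at a time, always choosing an unsettled vertex with least finite key. Let $x(u)$ be the key with which $u$ is settled, and $\infty$ if it is never settled. Vertices of $X\cap B$ have key $0$. The key of any other vertex $u\in X\cap U_0$ is the minimum of $w(u,u')+x(u')$ over its settled successors $u'$. The key of any other vertex $u\in X\cap U_1$ is $\infty$ until all its successors are settled, and is then the maximum of these sums. With a Fibonacci heap~\cite{FT87}, the process takes time $\bigo(m+n\log n)$.

A key that changes when $u'$ is settled remains at least $x(u')$. So vertices are settled in nondecreasing order of $x$, and a successor settled after $u$ could not have improved the key of $u$. Hence $x=\Phi x$ on $X\setminus B$, and $x\le d_X$ by Item~\ref{reach-sub}.

At a settled vertex of $U_0\setminus B$, let $\sigma_X$ choose the successor that determined the key; elsewhere it is arbitrary. Every consistent move from a settled vertex $u\notin B$ leads to a vertex $u'$ that was settled earlier and satisfies $w(u,u')+x(u')\le x(u)$. So a consistent play from a settled vertex $u$ reaches $B$ inside $X$, in fewer than $n$ moves and with weight at most $x(u)$. This gives $d_X=x$ and the remaining claims.
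\end{proof}

\subsection{Computing Optimal Strategies}\label{sub-exact}

We return to the product $\prd$. Define $g_X(u)=d_X(u^+)$, the cost of reaching $B$ inside $X$ after at least one move. For real $b\ge0$, let
\[Z_b=\{u\in U\mid\val(u)\le b\}.\]
The next two lemmas relate $g_X$ to the values. Both of our algorithms use them.

\begin{lemma}\label{lem-sound}
Let $b<\infty$ and suppose that $g_X\le b$ on $X\cap B$. If $g_X(u)\le b$, then every play from $u$ that is consistent with $\sigma_X$ has value at most $b$, and all its vertices after the first lie in $X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-reach}.\ref{reach-alg} at $u^+$. The play has a prefix with at least one edge and weight at most $b$ that ends in $B$ and lies in $X$, except possibly for its first vertex. The last vertex of this prefix again satisfies $g_X\le b$. By induction, the whole play is a concatenation of such segments. As weights are nonnegative, its value is at most $b$.
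\end{proof}

\begin{lemma}\label{lem-complete}
If $Z_b\subseteq X$, then $g_X\le b$ on $Z_b$.
\end{lemma}

\begin{proof}
Let $\val(\sigma,u)\le b$. Removing a prefix from a play does not increase its value. So every vertex on a play from $u$ that is consistent with $\sigma$ belongs to $Z_b$, as witnessed by the continuation of $\sigma$. In particular $u^+\in Z_b$, so it suffices to treat the case $u=u^+$. There, all consistent plays stay in $Z_b\subseteq X$ and reach $B$ with weight at most $b$. Hence $d_X(u)\le b$.
\end{proof}

The algorithm repeatedly discards a vertex of $B$ from which it is most expensive to return to $B$. Start with $X_0=U$. For $i=0,\dots,k-1$, compute $d_{X_i}$ and $\sigma_{X_i}$, choose a vertex $u_i\in X_i\cap B$ that maximizes $g_{X_i}$, and set
\[
\mu_i=g_{X_i}(u_i),\qquad X_{i+1}=X_i\setminus\{u_i\}.
\]
This single chain of sets determines the values of all vertices.

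\begin{lemma}\label{lem-chain}
For every $u\in U$,
\[
\val(u)=\min_{0\le i<k}\ \max\{g_{X_i}(u),\mu_i\},
\]
and $\val(\sigma_{X_i},u)=\val(u)$ for every $i$ attaining the minimum.
\end{lemma}

\begin{proof}
Lemma~\ref{lem-sound} gives $\val(u)\le\val(\sigma_{X_i},u)\le\max\{g_{X_i}(u),\mu_i\}$ for every $i$. It remains to find an $i$ for which the right-hand side is at most $b=\val(u)$. We may assume $b<\infty$.

Lemma~\ref{lem-complete} with $X=Z_b$ shows that $Z_b\cap B\ne\emptyset$. Since $u_0,\dots,u_{k-1}$ enumerates $B$, there is a least $i$ with $u_i\in Z_b$. Then $Z_b\subseteq X_i$. Lemma~\ref{lem-complete}, applied to $u$ and to $u_i$, yields $g_{X_i}(u)\le b$ and $\mu_i\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}.\ref{thm-exact}]
Computing the chain takes time $\bigo(k(m+n\log n))$, which is the claimed bound. For each $v\in V$, select $\sigma_{X_i}$ for an index $i$ that attains the minimum in Lemma~\ref{lem-chain} at $\hat v$. At most $|V|\le k$ strategies are selected. By Remark~\ref{rem-product}, they yield an optimal strategy of size at most $|V||Q|$ in further time $\bigo(kn)$. For a single initial vertex, only one strategy is selected.
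\end{proof}

Lemmas~\ref{lem-reach} and~\ref{lem-chain} also show that all finite values are at most $nW$, which we use below.

\subsection{Computing Nearly Optimal Strategies}\label{sub-approx}

The exact algorithm inspects all edges again after every deletion. To avoid this, we maintain only a lower bound $\ell\le d_X$ and improve it by solving sparse games. We will show that, as long as $\ell$ is far from $d_X$ somewhere, there is an $r$ such that a game with $\bigo(nr)$ edges improves $\ell$ substantially at $\Omega(r)$ vertices.

\paragraph*{Sparse Games}
Fix $X\subseteq U$ and a function $\ell\colon U\to\nats\cup\{\infty\}$ with $\ell\le d_X$ that is finite exactly on $X$. We distribute the edges of $\prd$ over the following lists. Each list is sorted by nondecreasing key, with ties broken arbitrarily.
\begin{itemize}
\item For $u\in U_0$, the list $\mathrm{Out}(u)$ contains all edges $(u,u')$, with key $w(u,u')+\ell(u')$.
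\item For $u'\in U$, the list $\mathrm{In}(u')$ contains all edges $(u,u')$ with $u\in U_1$, with key $\ell(u)-w(u,u')$.
\end{itemize}
For $r\ge1$, the arena $\prd_r$ has the vertices of $\prd$ and a new vertex $\top$. It \emph{keeps} the first $r$ edges of every list (all of them if the list is shorter) and drops the others. It also has \emph{exits}, which are edges to $\top$:
\begin{itemize}
\item Each $u\in U_0$ with more than $r$ successors has an exit whose weight $\kappa(u)$ is the key of the $r$-th edge of $\mathrm{Out}(u)$.
\item Each $u\in U_1$ has an exit of weight $\ell(u)$.
\end{itemize}
Exits of infinite weight are omitted. Only $\top$ and vertices outside $X$ can now be dead ends, and any dead end gets a self-loop of weight $0$. So $\prd_r$ has $\bigo(nr)$ edges, all with weights in $\nats$. Let $y_r(u)$ be the optimal reachability cost from $u\in U$ in $\prd_r$, for the target set $B\cup\{\top\}$ and the allowed set $X\cup\{\top\}$. Finally, for $\theta\ge0$, let
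\[
R_\theta=\{u\in X\mid d_X(u)>\ell(u)+\theta\}
\]
be the set of vertices at which $\ell$ is off by more than $\theta$.

\begin{lemma}\label{lem-sparse}\hfill
\begin{enumerate}
\item\label{sparse-upper} We have $y_r\le d_X$.
\item\label{sparse-lower} If $|R_\theta|<r$, then $y_r\ge d_X-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d=d_X$. We use Lemma~\ref{lem-reach}.\ref{reach-eq} in both $\prd$ and $\prd_r$.

For Item~\ref{sparse-upper}, it suffices to show that $z=\max\{y_r,d\}$ is a subsolution in $\prd$. It vanishes on $X\cap B$. Let $u\in X\setminus B$. Since $d(u)=(\Phi d)(u)\le(\Phi z)(u)$, we only need $y_r(u)\le(\Phi z)(u)$.

Suppose $u\in U_0$. A kept edge $(u,u')$ satisfies $y_r(u)\le w(u,u')+y_r(u')$. A dropped edge $(u,u')$ satisfies
\[y_r(u)\le\kappa(u)\le w(u,u')+\ell(u')\le w(u,u')+d(u').\]
So $y_r(u)\le w(u,u')+z(u')$ for all successors $u'$. If instead $u\in U_1$, then $y_r(u)$ equals either $\ell(u)$, which is at most $d(u)$, or $w(u,u')+y_r(u')$ for some kept edge. Both are at most $(\Phi z)(u)$.

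For Item~\ref{sparse-lower}, put $x=d-\theta$ on $U$ and $x(\top)=0$. It suffices to show that $x$ is a subsolution in $\prd_r$. It is nonpositive on the allowed targets. Also, $x\le\ell$ holds on $U\setminus R_\theta$, including outside $X$. Let $u\in X\setminus B$. There are three cases.

\emph{Case 1: $u\in U_0$.} Every edge $(u,u')$ of $\prd$ satisfies $x(u)\le w(u,u')+x(u')$, so only the exit, if present, needs attention. The first $r$ edges of $\mathrm{Out}(u)$ lead to $r$ distinct vertices. One of these, say $u'$, is not in $R_\theta$. Hence
\[
\kappa(u)\ge w(u,u')+\ell(u')\ge w(u,u')+x(u')\ge x(u).
\]

\emph{Case 2: $u\in U_1\setminus R_\theta$.} The exit of $u$ has weight $\ell(u)\ge x(u)$.

\emph{Case 3: $u\in U_1\cap R_\theta$.} Choose a successor $u'$ with $d(u)=w(u,u')+d(u')$. Then $x(u)=w(u,u')+x(u')$, so it suffices to show that $(u,u')$ is kept. Let $(t,u')$ be an edge that occurs no later than $(u,u')$ in $\mathrm{In}(u')$. Then
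\[
\ell(t)-w(t,u')\le\ell(u)-w(u,u')<d(u')-\theta,
\]
where the strict inequality holds because $u\in R_\theta$. Thus $\ell(t)$ is finite, so $t\in X$. Since $t\in U_1$ and $B\subseteq U_0$, we obtain
\[d(t)\ge w(t,u')+d(u')>\ell(t)+\theta,\]
that is, $t\in R_\theta$. So $(u,u')$ is among the first $|R_\theta|<r$ edges of its list.
\end{proof}

\paragraph*{Stages}
Let $h$ be the least integer with $2^{-h}\le\eps/4$, and put $\gamma=2^{-h}\le1/8$. Let $L$ be the least integer with $2^L>n$. The algorithm starts with $X=U$ and $\ell=0$. It runs one \emph{stage} for each member of a decreasing sequence of nonnegative thresholds, specified later, and carries $X$ and $\ell$ over from one stage to the next. The stage with threshold $b$ sets $\eta=\gamma b/L$ and proceeds as follows.
\begin{description}
\item[Prune.] While some $u\in X$ has $\ell(u^+)>b$, remove $u$ from $X$ and set $\ell(u)=\infty$.
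\item[Search.] For $r=2,4,8,\dots,2^L$, compute $y_r$ and
\[I_r=\{u\in X\mid y_r(u)>\ell(u)+\eta\}.\]
At the first $r$ with $|I_r|\ge r/4$, \emph{raise} every $u\in I_r$ by setting $\ell(u)=y_r(u)$, and return to Prune. If there is no such $r$, the search \emph{fails} and the stage ends.
\end{description}

Throughout, $\ell\le d_X$, and $\ell=\infty$ outside $X$. Removals preserve this because they only increase $d_X$. The invariant implies $\ell=0$ on $X\cap B$. So after Prune we have $\ell\le b$ on $X$, and $u^+\in X$ for all $u\in X$. In particular, Lemma~\ref{lem-sparse} applies in every search, and its first item shows that raises preserve the invariant as well.

The next lemma implies that every stage terminates.

\begin{lemma}\label{lem-raises}
Over all stages together, each vertex is raised at most $1+L/\gamma$ times.
\end{lemma}

\begin{proof}
Consider the $t$-th raise of $u$, where $t\ge2$, and let $b$ be the current threshold. Thresholds decrease, so each earlier raise added more than $\gamma b/L$ to $\ell(u)$. Just before the $t$-th raise we therefore have $(t-1)\gamma b/L<\ell(u)\le b$. This forces $b>0$ and $t-1<L/\gamma$.
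\end{proof}

\begin{lemma}\label{lem-stage}
At the end of the stage with threshold $b$, we have $Z_b\subseteq X$. Moreover, every play from $X$ that is consistent with $\sigma_X$ stays in $X$ and has value at most $(1+\gamma)b$.
\end{lemma}

\begin{proof}
The inclusion $Z_b\subseteq X$ holds initially and is preserved when the threshold decreases. A vertex $u$ is removed only if $g_X(u)\ge\ell(u^+)>b$, in which case $u\notin Z_b$ by Lemma~\ref{lem-complete}. This proves the first claim.

Next, we show that $R_{L\eta}=\emptyset$ when a search fails. Suppose not. The sets $R_0\supseteq R_\eta\supseteq\dots\supseteq R_{L\eta}$ are then nonempty and have fewer than $2^L$ elements. So there is a $j<L$ with
\[|R_{(j+1)\eta}|\ge|R_{j\eta}|/2.\]
Let $r$ be the least power of two that exceeds $|R_{j\eta}|$. Then $2\le r\le2^L$ and $r\le2|R_{j\eta}|$. Lemma~\ref{lem-sparse}.\ref{sparse-lower} gives $y_r\ge d_X-j\eta$. Hence $R_{(j+1)\eta}\subseteq I_r$, and so $|I_r|\ge r/4$. This contradicts the failure of the search.

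At the end of the stage, every $u\in X$ thus satisfies
\[g_X(u)=d_X(u^+)\le\ell(u^+)+L\eta\le(1+\gamma)b.\]
Lemma~\ref{lem-sound} yields the second claim.
\end{proof}

\begin{lemma}\label{lem-time}
Running $S$ stages, and computing $\sigma_X$ at the end of each, takes time $\bigo(\gamma^{-1}n^2\log^2n+Sn^2)$.
\end{lemma}

\begin{proof}
We store the lists in balanced search trees, which are initialized in time $\bigo(n^2\log n)$. A change of $\ell(u)$ affects only keys of edges incident to $u$, so it is processed in time $\bigo(n\log n)$. Apart from these updates, Prune takes time $\bigo(n)$: one pass over $X\setminus B$ followed by one over $X\cap B$ suffices.

Given the trees, $\prd_r$ is built and solved in time $\bigo(nr+n\log n)$. A search that stops at $r$ therefore takes time $\bigo(nr+n\log n\log r)$. If it succeeds, it raises at least $r/4$ vertices, so the search and the subsequent Prune cost $\bigo(n\log n)$ per raise. By Lemma~\ref{lem-raises}, there are $\bigo(\gamma^{-1}n\log n)$ raises and removals altogether. This accounts for the first term.

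What remains in each stage is the first Prune, one failed search, and the computation of $\sigma_X$. As $2^L\le2n$ and $m\le n^2$, these take time $\bigo(n^2)$.
\end{proof}

\paragraph*{Assembling the Strategy}
We could now let the strategy remember which stage suits the initial vertex. To save memory, we store the number of that stage only modulo a period that depends on $\eps$ alone.

\begin{proof}[Proof of Theorem~\ref{thm-main}.\ref{thm-approx}]
For $j=p2^h+i$ with $p\in\nats$ and $0\le i<2^h$, define $b_j=2^p(1+i\gamma)$. Put $K=h2^h$. Then $b_0=1$, and for all $j\ge0$,
\[
b_j<b_{j+1}\le(1+\gamma)b_j\qquad\text{and}\qquad b_j=\gamma\, b_{j+K}.
\]
Let $J$ be the least index with $b_J\ge nW$, so $J=\bigo(\gamma^{-1}\log(nW))$. Put $b_{-1}=0$. We run stages with the thresholds $b_J,b_{J-1},\dots,b_{-1}$. Let $Y_j$ be the set $X$ at the end of the stage for $b_j$, and let $\sigma_j=\sigma_{Y_j}$.

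For $0\le a\le\min\{K-1,J\}$, define
\[
\Lambda_a=\{-1\}\cup\{j\mid 0\le j\le J\text{ and }j\equiv a \pmod K\}.
\]
The \emph{$a$-level} of a vertex $u$ is the least $j\in\Lambda_a$ with $u\in Y_j$, if there is one. The positional strategy $\tau_a$ follows $\sigma_j$ at the vertices of $a$-level $j$, and is arbitrary at vertices without an $a$-level. We claim that
\begin{equation}\label{eq-tau}
\val(\tau_a,u)\le\frac{1+\gamma}{1-\gamma}\,b_j\qquad\text{for all }j\in\Lambda_a\text{ and }u\in Y_j.
\end{equation}

Consider a play from $u$ that is consistent with $\tau_a$. Since $\sigma_i$ keeps plays inside $Y_i$, the $a$-level stays defined and never increases. Take any position, and consider the part of the play from there up to the next visit to $B$, or the whole suffix if there is no such visit. Group its edges into consecutive blocks by the $a$-level of their source. The block of level $i$ starts in $Y_i$, is consistent with $\sigma_i$, and has no inner vertex in $B$. By Lemma~\ref{lem-stage}, it is finite and weighs at most $(1+\gamma)b_i$. Hence $B$ is visited again, after weight at most
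\[
(1+\gamma)\sum_{i\in\Lambda_a,\ i\le j}b_i\ \le\ (1+\gamma)\,b_j\,(1+\gamma+\gamma^2+\cdots).
\]
This proves~\eqref{eq-tau}.

Now let $v\in V$. If $\hat v\notin Y_J$, then $\val(v)>nW$ by Lemma~\ref{lem-stage}. So $\val(v)=\infty$, and we may select $\tau_0$ for $v$. If $\hat v\in Y_{-1}$, we also select $\tau_0$, which has value $0$ by~\eqref{eq-tau}. Otherwise, let $j\ge0$ be least with $\hat v\in Y_j$, and select $\tau_a$ for $a=j\bmod K$. As $\hat v\notin Y_{j-1}$, we have $\val(v)>b_{j-1}$. This implies $b_j\le(1+\gamma)\val(v)$, where for $j=0$ we use that values are integers. By~\eqref{eq-tau} and $\gamma\le1/8$,
\[
\val(\tau_a,\hat v)\le\frac{(1+\gamma)^2}{1-\gamma}\val(v)\le(1+4\gamma)\val(v)\le(1+\eps)\val(v).
\]

Remark~\ref{rem-product} yields a $(1+\eps)$-optimal strategy of size at most $K|Q|=\bigo(|Q|\,\eps^{-1}\log\eps^{-1})$. The strategies $\tau_a$ and the tables are obtained from the $Y_j$ and $\sigma_j$ in time $\bigo(Jn)$. Lemma~\ref{lem-time} with $S=J+2$ gives the running time.
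\end{proof}

\section{Lower Bounds}

The memory bounds of Theorem~\ref{thm-main} can be compared with a known example. For all $z\ge1$ and $s\ge2$, Example~5 of~\cite{MRZ20} provides a game with $|V|=2z+2$ and $|Q|=s+3$ in which every optimal strategy has size at least $z(s-1)$. So the bound $|V||Q|$ is tight up to a constant factor. The finite values in that game are at most $2z+1$. Hence, for $\eps<1/(2z+1)$, every $(1+\eps)$-optimal strategy is optimal. It follows that $(1+\eps)$-optimal strategies can require size $\Omega(|Q|/\eps)$.

For the running time, we give a reduction from the satisfiability problem for Boolean circuits. The size $|\varphi|$ of a circuit $\varphi$ counts its inputs, gates, and wires.

\begin{theorem}\label{thm-lower}
Let $p,s\ge1$ and $0\le f\le s$, and let $\varphi$ be a circuit with $2p+s+f$ inputs. In time $(2^p+2^s)\,\poly(|\varphi|)$ one can construct
\begin{itemize}
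\item an arena with seven colors, weights in $\{0,1\}$, and $|V|\le|E|\le2^p\,\poly(|\varphi|)$,
\item a DFA, depending only on $s$ and $f$, with $|Q|=2^s+2^f+1$ and $|F|=2^f$, and
\item an edge $(v_0,v_1)$ with $v_0\in V_0$,
\end{itemize}
such that every optimal strategy $\sigma$ satisfies $\sigma(v_0)=v_1$ if and only if $\varphi$ is satisfiable.
\end{theorem}

The idea is to split an assignment into two numbers $x$ and $y$. The product of arena and automaton can store only one of them at a time. While it stores $y$, the number $x$ is represented by the weight accumulated since the last accepted prefix. Player~$0$ can misreport $x$ only by decreasing it, and she cannot do so forever.

\begin{proof}
Put $T=2^{p+f}$. We view the inputs of $\varphi$ as the bits of two numbers $x<T$ and $y<2^{p+s}$. At the cost of a constant factor in size, we may assume that $\varphi$ consists of conjunctions and disjunctions over literals.

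\emph{Counter programs.} We describe the game by a program, that is, a finite directed graph whose nodes each carry an instruction and belong to a player. After the instruction is executed, that player picks the next node. The program acts on a counter $t\in\{0,\dots,2^{p+s}-1\}$, which is initially $0$. The instructions are:
\begin{itemize}
\item \ins{skip}, which does nothing, and \ins{pay}, which incurs weight $1$;
\item \ins{reset}, which sets $t$ to $0$, and \ins{inc}, which increments $t$ and fails on overflow;
\item \ins{assert}, which fails unless a specified bit of $t$ has a specified value;
\item \ins{signal}, which fails if $t\ge T$.
\end{itemize}
We translate a program into a game in which a prefix is accepted exactly if it ends with a \ins{signal} and contains no failure.

Write $t=\alpha+2^p\beta$ with $0\le\alpha<2^p$. The DFA stores $\beta$. Its states are the numbers $\beta<2^s$, with $0$ initial, an accepting copy $\beta^*$ of each $\beta<2^f$, and a rejecting sink. A copy $\beta^*$ has the same outgoing transitions as $\beta$. The colors $\clr{skip}$, $\clr{reset}$, and $\clr{inc}$ lead from $\beta$ to $\beta$, $0$, and $\beta+1$, respectively. The color $\clr{rot}$ rotates the $s$ bits of $\beta$ one place to the right. The colors $\clr{zero}$ and $\clr{one}$ lead from $\beta$ to $\beta$ if its lowest bit is $0$ and $1$, respectively. The color $\clr{signal}$ leads to $\beta^*$. Whenever these rules do not specify an existing state, the transition leads to the sink.

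The arena stores $\alpha$. For each program node and each $\alpha$, it contains a path with $\bigo(s)$ vertices. The last vertex of this path belongs to the owner of the node. It has edges to the first vertices of the paths for the successor nodes and the updated $\alpha$. The paths are colored as follows.
\begin{itemize}
\item \ins{skip}, \ins{signal}, and \ins{reset} use one vertex with the color of the same name, and \ins{reset} sets $\alpha$ to $0$.
\item \ins{inc} uses $\clr{skip}$ and increments $\alpha$ if $\alpha<2^p-1$. Otherwise it uses $\clr{inc}$ and sets $\alpha$ to $0$.
\item An assertion about bit $i$ of $\beta$, where $0\le i<s$, uses $\clr{rot}^i\,\clr{zero}\,\clr{rot}^{s-i}$ or $\clr{rot}^i\,\clr{one}\,\clr{rot}^{s-i}$. An assertion about a bit of $\alpha$ uses $\clr{skip}$ if it is true. If it is false, it uses the sequence $\clr{zero}\,\clr{one}$, which always leads to the sink.
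\item \ins{pay} uses two vertices colored $\clr{skip}$, joined by an edge of weight $1$.
\end{itemize}
All other edges have weight $0$. A program of size $\poly(|\varphi|)$ thus yields a game of the stated size.

\emph{The program.} Let \ins{step} abbreviate ``\ins{inc}; \ins{pay}; \ins{pay}'', and let \ins{stop} abbreviate a \ins{reset} followed by an endless loop of \ins{signal}s. The program begins with a \ins{skip}, after which Player~$0$ chooses between Lines~0 and~1. We let $v_0$ be the vertex for this first node and $v_1$ the first vertex of Line~1, both with $\alpha=0$.
\begin{enumerate}\setcounter{enumi}{-1}
\item Player~$0$ executes \ins{step} as often as she likes. Assert $t=T-1$, bit by bit. Then \ins{pay} and \ins{stop}.
\item \ins{reset}. Player~$0$ executes \ins{inc} as often as she likes.
\item A token moves from the output gate of $\varphi$ to a literal $\lambda$. Player~$0$ chooses at disjunctions and Player~$1$ at conjunctions.
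\item If $\lambda$ refers to a bit of $y$: assert that $t$, read as $y$, satisfies $\lambda$, and \ins{stop}.
\item If $\lambda$ refers to a bit of $x$: \ins{reset}. Player~$0$ executes \ins{step} as often as she likes. She then either asserts that $t$, read as $x$, satisfies $\lambda$, or executes \ins{pay} twice. Then \ins{signal}.
\item Player~$0$ executes \ins{step} as often as she likes. Assert $t=T-1$, and go to Line~1.
\end{enumerate}
With one copy of Line~3 or~4 per literal, the program has size $\poly(|\varphi|)$. A play with a failure has value $\infty$. This includes all plays in which Player~$0$ stays in one of her loops forever, since the counter overflows. If she chooses Line~0, the best value she can achieve is exactly $2T-1$.

Suppose that she chooses Line~1, and consider a play without failure. Let $x_0=T-1$, and let $x_i$ be the counter value at the $i$-th \ins{signal} of Line~4. Put $\pi_i=1$ if she chose to pay instead of asserting just before that \ins{signal}, and $\pi_i=0$ otherwise. The weight between the $i$-th and the $(i+1)$-st of these signals is
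\[
2(T-1-x_i)+2x_{i+1}+2\pi_{i+1},
\]
and for $i=0$ this is the weight from the start to the first signal. This weight is at most $2T-2$ if
\begin{equation}\label{eq-descent}
x_{i+1}+\pi_{i+1}\le x_i,
\end{equation}
and at least $2T$ otherwise.

\emph{Satisfiable circuits.} Let $\varphi(x,y)$ be true. Player~$0$ always counts to $y$ in Line~1 and keeps the token on gates that are true under $(x,y)$. In Line~4 she counts to $x$ and asserts $\lambda$, and in Line~5 she counts to $T-1$. Nothing fails, and~\eqref{eq-descent} always holds. If Line~3 is reached, the weight since the last signal (or the start) is at most $2T-2$, and no further weight is incurred. So she guarantees value at most $2T-2$, and every optimal strategy chooses Line~1.

\emph{Unsatisfiable circuits.} After $i$ signals, Player~$1$ keeps the token on gates that are false under $(x_i,y)$, where $y$ is the current counter value. This is possible because the output gate is false. Suppose that a resulting play has value less than $2T$. It contains no failure, so it never reaches Line~3. It therefore passes through Line~4 infinitely often and satisfies~\eqref{eq-descent} each time. If $x_{i+1}=x_i$, then $\pi_{i+1}=0$, so Player~$0$ asserted a literal that is false for $x_i$, which is a failure. Hence $x_0>x_1>x_2>\cdots$, which is impossible. So Player~$1$ enforces value at least $2T$ if she chooses Line~1, and every optimal strategy chooses Line~0.
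\end{proof}

\begin{corollary}\label{cor-lower}
Assume that there is no $\zeta<2$ such that satisfiability of circuits $\varphi$ with $\nu$ inputs can be decided in time $\zeta^\nu\poly(|\varphi|)$. Then, even for weights in $\{0,1\}$, optimal strategies cannot be computed
\begin{enumerate}
\item in time $\bigo(|V|^{a_1}|E|^{a_2}|Q|^{a_3}|F|^{a_4})$ for constants $a_i\ge0$ with sum $a<4$, nor
\item in time $\bigo(|E|^a)$ for a constant $a<2$, when the DFA is a certain fixed one with four states.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, add at most three unused inputs and apply Theorem~\ref{thm-lower} with $p=s=f=\nu/4$. Computing an optimal strategy and reading off its first move would decide satisfiability in time $2^{\max\{1,a\}\nu/4}\poly(|\varphi|)$. For the second claim, pad to $\nu=2p+1$ and take $s=1$ and $f=0$. This would give time $2^{\max\{1,a\}\nu/2}\poly(|\varphi|)$.
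\end{proof}

The assumption concerns general circuits, in the spirit of~\cite{AHVW16}. This matters because subexponential algorithms for formulas of bounded clause width have recently been announced. The corresponding hypothesis for CNF formulas of unbounded width, which implies our assumption, is not known to be ruled out by them~\cite{KPSXZ26}.

\section{Related Work}\label{sec-related}

The closest work is~\cite{MRZ20}, to which the model and the existence of optimal finite-state strategies are due. Its algorithm solves up to $k$ reachability games in each of $k+1$ rounds, each by value iteration. Lemma~\ref{lem-chain} shows that $k$ reachability games suffice in total. We solve them by the method of Khachiyan et al.~\cite{K+08}, which is closely related to Knuth's generalization of Dijkstra's algorithm~\cite{Knuth77}.

As noted in~\cite{MRZ20}, in the absence of cycles of weight zero the value corresponds to the least sufficient battery capacity in a consumption game~\cite{BCKN12}. For consumption Markov decision processes without such cycles, Blahoudek et al.~\cite{B+20} test a given capacity by repeatedly discarding the reload states from which the remaining ones are too expensive to reach. Lemmas~\ref{lem-sound} and~\ref{lem-complete} are the counterpart of their argument in our setting, and they also use copies of states as we use $u^+$. The least capacity can then be found by binary search~\cite{CBT21}. Together with Lemma~\ref{lem-reach}, this approach gives the value of one vertex in time $\bigo(k(m+n\log n)\log(nW))$. Our exact algorithm treats all vertices at once, in a time independent of $W$. Its greedy order is analogous to the smallest-last ordering of Matula and Beck~\cite{MB83}.

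Chatterjee and Henzinger~\cite{CH14} solve unweighted B\"uchi games in time $\bigo(n^2)$, building on a sparsification technique of Henzinger, King, and Warnow~\cite{HKW99}. From them we take the plan of keeping $r$ outgoing and $r$ incoming edges per vertex, doubling $r$, and charging the work to the number of affected vertices. The ordering of the edges by $\ell$, the exits, and the error bound of Lemma~\ref{lem-sparse} are what we add in order to handle weights. Chatterjee, Henzinger, Kale, and Svozil~\cite{CHKS21} study the related bounded liveness objectives, in which good events must occur within a given number $d$ of transitions. They solve such games in time $\bigo(n^2d)$, which is cubic when $d$ is of order $n$. Theorem~\ref{thm-main}.\ref{thm-approx} gives up exactness, but it allows arbitrary nonnegative integer weights, optimizes the bound, and depends only logarithmically on its magnitude.

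Finally, conditional lower bounds are known for generalized B\"uchi games~\cite{CDHL16}, where the hardness comes from having many target sets. Our reduction has a single target set and uses weights instead. Its complementary weights $2x$ and $2(T-1-x)$ resemble the offsets in the reductions of Roditty and Zwick~\cite{RZ11} for dynamic shortest paths.

\section{Conclusion}

We have shown that optimal strategies in weighted limit games on finite arenas can be computed in time $|V||E||Q||F|$, up to a logarithmic factor, and that their worst-case size is $\Theta(|V||Q|)$. Under the assumption of Corollary~\ref{cor-lower}, none of the four exponents can be improved. Allowing a fixed relative error makes the running time quadratic in $|V||Q|$, up to factors logarithmic in $|V||Q|$ and $W$, and makes the memory linear in $|Q|$.

Our lower bound uses sparse arenas. It therefore leaves open whether, for a fixed automaton, dense arenas can be solved exactly in time $\bigo(|V|^a)$ for some $a<3$. We also do not know whether the factor $\log\eps^{-1}$ in the size of nearly optimal strategies is necessary.

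\end{document}
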